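# THE STRUCTURAL INTENSITY OF FINITELY MANY GAUSSIAN ZERO-CROSSING LINES DETERMINES THE LINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to find out how much of a spectrum survives in its structural intensity. This function of one variable is obtained by integrating a Gaussian kernel along zero-crossing lines of a Gaussian wavelet transform, and it serves as a summary of landmarks when mass spectra are aligned. We prove that the intensity of finitely many bounded pieces of zero-crossing lines determines these pieces at every scale. No smoothness or decay of the signal is required, and the zeros may have any multiplicity. The proof combines a Laplace expansion with the linear independence of values of E-functions. The statement is false for general continuous curves, already for three of them. If one of the pieces lies on an arch of the zero set, the intensity also determines the signal, up to a factor and a polynomial. In the periodic white noise model, the mean intensity of several centred spectra almost surely determines all of them up to their order, provided the noise level is known and a piece of a line of maxima is retained from each. These are exact uniqueness results, and no numerical stability is claimed.

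**Key words:** structural intensity, zero-crossings, continuous wavelet transform, curve registration, normal mixtures, Hermite polynomials, sufficiency.

## 1 Introduction

A time-of-flight mass spectrum records the abundance of proteins as a sequence of peaks along the $m/z$ axis. It is commonly modelled as

$$Y(x)=B(x)+NS(x)+\epsilon(x),$$

with a baseline $B$, a signal of interest $S$, an unknown factor $N$ and noise $\epsilon$. Peak positions vary from one run to the next, so spectra must be aligned before they can be compared.

Antoniadis, Bigot, Lambert-Lacroix and Letué [3] do this with a tool due to Bigot [5, 6]. They compute a continuous wavelet transform, retain finitely many pieces $z_i$ of its zero-crossing lines, and form the *structural intensity*

$$G(x)=\sum_{i=1}^{p}\int_{a_i}^{b_i}\frac1s\,\theta\Big(\frac{x-z_i(s)}{s}\Big)\,ds, \tag{1}$$

where $\theta$ is the Gaussian that generates the wavelet. Two spectra are then registered by matching modes of their intensities that have similar shape and height.

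This raises a question of identifiability. Can different systems of lines, or unrelated spectra, have the same structural intensity? One would expect so, since (1) integrates out the scale and adds all the lines together. In this paper we show that zero-crossing lines are nevertheless determined by $G$. Under mild conditions so is the spectrum, apart from the factor and the polynomial that zero-crossings cannot see. For noisy periodic spectra this remains true after the intensities of a whole sample have been averaged.

The paper is arranged as follows. Section 2 reviews related work and gives the results for one spectrum, with a counterexample for general curves. Section 3 treats averaged intensities and the white noise model. Background material and all proofs are in the Appendix.

## 2 Structural intensity of a single spectrum

### 2.1 Zero-crossings and normal mixtures

Two bodies of work bear on our question. The first concerns recovery of a signal from its zero-crossings, a problem associated with Marr. Yuille and Poggio [15] obtained generic uniqueness for polynomial signals. Allen and Kon [1] proved that an exponentially decaying signal on the line is determined, up to a factor, by the zero sets of its Mexican hat transform at a sequence of scales with a nonzero limit point. They also showed that algebraic decay is not enough. In these works the zero-crossings are given, each with its scale. The intensity does not display this information, and in [5, 6] it is used to locate the limits of the lines at fine scales.

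The second concerns mixtures. After normalization, $G$ is a normal mixture in which both mean and variance vary. Such mixtures are not identifiable in general (Teicher [14]). Bruni and Koch [7] study mixtures along smooth mean and variance functions, with variances bounded away from zero. Our lines may descend to scale zero and meet at singular points. Proposition 2.1 below also shows that continuity of the curves is not enough, even when the mixing weights are known.

To our knowledge, the passage from $G$ back to the lines has not been studied, and it is our main contribution. For the further passage from an arch to the signal, we transfer to a finite scale an argument that Allen and Kon use at infinite scale.

### 2.2 Mathematical presentation

Let $\theta$ be the standard normal density, $\theta_s(x)=s^{-1}\theta(x/s)$, and $\psi=(-1)^r\theta^{(r)}$ with $r\ge1$. A *signal* is a real tempered distribution $f$ such that $g=f^{(r)}\neq0$. This covers square integrable functions, sums of point masses and periodic records corrupted by white noise. The wavelet transform is

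$$W_s(f)(x)=s^{r+1/2}u(x,s^2),\qquad u(\cdot,t)=g*\theta_{\sqrt t}.$$

The function $u$ is holomorphic on $\mathbb C\times\{\operatorname{Re}t>0\}$, is not identically zero, and satisfies $u_t=\frac12u_{xx}$.

An *arc* of $f$ is a bounded continuous function $z:(a,b]\to\mathbb R$, with $0\le a<b<\infty$, such that $W_s(f)(z(s))=0$ on $(a,b]$. A *selection* is a finite family of arcs $z_i:(a_i,b_i]\to\mathbb R$, no two of which coincide on an interval of scales. The arcs may be whole lines, lines of maxima only, or the portions retained by a significance test. The positions selected at scale $s$ are recorded by

$$\nu_s=\sum_{i:\ a_i<s\le b_i}\delta_{z_i(s)}.$$

The intensity of the selection is the integrable function (1). Objects attached to a second signal carry a tilde.

### 2.3 Identification of the lines

Our main result is the following theorem.

**Theorem 2.1** *Let $f$ and $\tilde f$ be signals, each with a selection. Suppose that one of the following holds:*

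*(a) $G=\tilde G$ outside a bounded interval;*

*(b) all arcs have $a>0$, and $G=\kappa\tilde G$ on a nonempty open interval for some constant $\kappa>0$.*

*Then $\nu_s=\tilde\nu_s$ for every $s>0$.*

Neither the number of arcs nor their ranges of scales need be known. Part (b) allows the intensities to be normalized as probability densities.

Formula (1) makes sense for arbitrary curves, but the theorem does not extend to them.

**Proposition 2.1** *There are $s_*\in[1,2)$ and a continuous function $\zeta:(s_*,3]\to(0,5)$ such that the three disjoint curves*

$$z_1=-1\ \text{ on }(2,3],\qquad z_2=-2\ \text{ on }(2,3],\qquad z_3=\zeta\ \text{ on }(s_*,3]$$

*have the same intensity (1) as their mirror images $-z_1,-z_2,-z_3$.*

The proof of Theorem 2.1 therefore has to use properties of zero-crossings. Just below any scale $\bar s$, each line is an analytic function of $v=\sqrt{\bar s^2-s^2}$, and its slope at $v=0$ is a root of a Hermite polynomial. Analyticity lets us separate the contributions of different points. The slopes are algebraic numbers, and this lets us exclude cancellation between lines through the same point.

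### 2.4 Identification of the spectrum and alignment

We say that an arc lies on an *arch* if a piece of it continues, as a real analytic function, up to a finite scale $s^*$, has a finite limit there, and cannot be continued analytically beyond $s^*$. The usual case is that of a maximum and a minimum which merge and disappear.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, we have $\tilde f=cf+P$, with $c\ne0$ and $P$ a polynomial of degree less than $r$, in each of the following cases:*

*(i) one selected arc of $f$ lies on an arch;*

*(ii) $r=1$, $f$ is a nonnegative measure with compact support, and two of its selected arcs have intersecting ranges of scales;*

*(iii) $f$ and $\tilde f$ have period one, the selection is nonempty, and the first two harmonics of $f^{(r)}$ have no common zero.*

Some such condition is needed. For $r=1$, all signals symmetric about the origin share the line $z=0$.

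The corollary applies directly to registration. For $\alpha>0$, the signal $f(\alpha\,\cdot+\beta)$ has the arcs $(z_i(\alpha s)-\beta)/\alpha$, and their intensity is $G(\alpha x+\beta)$. In cases (i) and (ii), an identity $\tilde G(x)=G(\alpha x+\beta)$ therefore forces $\tilde f=cf(\alpha\,\cdot+\beta)+P$. An exact affine match of the intensities is then an exact affine match of the spectra, up to $c$ and $P$.

**An illustrative example**

Take $r=1$ and two ideal peaks, $f=\delta_{-1}+w\delta_1$ with $w>1$. The zero-crossings solve

$$\operatorname{artanh}x=x/s^2+\tfrac12\log w.$$

At fine scales they tend to $-1$, $0$ and $1$ whatever $w$ is, so the landmarks say nothing about relative abundance. On $(-1,0)$ the equation reads $s^2=x/(\operatorname{artanh}x-\frac12\log w)$, an arch joining the smaller peak to the valley. By Corollary 2.1, the intensity of any short piece of this arch determines $f$ among all signals, up to a factor and an additive constant. In particular it determines the position and relative height of the larger peak.

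## 3 Averaging individual structural intensities

Pooling the landmarks of a sample of curves into one density goes back to Gasser and Kneip [9]. The analogue here is to average the intensities of several spectra.

Signals $f_1,\dots,f_M$ are in *general position* if, at every point $(x,s)$ with $s>0$, at most two of their transforms vanish, and both zeros are simple in $x$ whenever two vanish.

**Theorem 3.1** *Consider two finite families of signals, each in general position, with a selection for every signal. Suppose that $\sum_kG_k=\sum_l\tilde G_l$ outside a bounded interval, or on a nonempty open interval if all arcs have $a>0$. Then $\sum_k\nu_{k,s}=\sum_l\tilde\nu_{l,s}$ for every $s>0$.*

Noise puts spectra in general position. Consider the model

$$dY_k(x)=f_k(x)\,dx+\epsilon\,d\mathcal W_k(x),\qquad x\in[0,1],\quad k=1,\dots,M, \tag{2}$$

with $f_k\in L^2[0,1]$, known $\epsilon>0$ and independent Wiener processes $\mathcal W_k$. The wavelet ignores constants, so we subtract from each $dY_k$ its mean level. We extend the result periodically and call it a *record*. An arc is *descending* if $\partial_xW_s\le0$ along it. For $r=1$ these are the lines of maxima.

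**Theorem 3.2** *There is a Borel set $\Omega$ of samples of $M$ records, of probability one in (2) for all $f_1,\dots,f_M$, with the following property. Take two samples in $\Omega$, and attach to each record a nonempty selection of descending arcs with $a>0$. If the two mean intensities $\bar G=M^{-1}\sum_kG_k$ agree on $[0,1]$, then the samples differ only by a permutation.*

*Suppose further that a rule returns such selections almost surely, and that it makes $\bar G$ a Borel map into $C[0,1]$. If the $f_k$ are independent, identically distributed and independent of the noise, then $\bar G$ is a sufficient statistic for their law in the experiment formed by the records.*

The last statement covers a fixed common spectrum, as well as randomly warped copies of one.

**Remark 3.1** *These results concern the exact integral (1), with continuously varying scale. They do not provide a stable inversion. Adding $\cos\omega x$ to a signal changes $u$ at scales above $a$ by at most $\omega^re^{-a^2\omega^2/2}$, so fine detail is recorded only very faintly.*

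## Mathematical appendix

We first collect the arithmetic facts and the three lemmas on which the proofs rest.

### A.1 Hermite polynomials, E-functions and a Laplace expansion

Define $H_n$ by $\theta^{(n)}=(-1)^nH_n\theta$. It is monic, has integer coefficients, and has $n$ simple real roots. We use two published results.

*Schur's theorem* [12, 13]. The polynomials $H_n$ for even $n>2$, and $H_n(x)/x$ for odd $n>1$, are irreducible over $\mathbb Q$. They are pairwise distinct, and $H_2=x^2-1$ has rational roots. Hence two different Hermite polynomials have no common nonzero root.

*Beukers' form of the Siegel–Shidlovskii theorem* [4, Corollary 1.4]. Let $e_1,\dots,e_n$ be E-functions that are linearly independent over $\overline{\mathbb Q}(w)$ and solve a system $e'=Ae$ with entries in $\overline{\mathbb Q}(w)$. If $\xi\ne0$ is algebraic and is not a pole of $A$, then $e_1(\xi),\dots,e_n(\xi)$ are linearly independent over $\overline{\mathbb Q}$.

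Part (i) of the next lemma is the known local description of zeros of the heat equation (see [2, 11]). Parts (ii) and (iii) follow the idea of the moment recursion in [1].

**Lemma A.1** *Let $u(\cdot,t_0)$ have a zero of order $m$ at $x_0\in\mathbb R$, with $t_0>0$.*

*(i) For each root $h$ of $H_m$ there is a function $\eta_h$, holomorphic near $0$, with $\eta_h(0)=h$. For small complex $v\ne0$, the zeros of $u(\cdot,t_0-v^2)$ near $x_0$ are simple and are the points $x_0+v\eta_h(v)$. If $m$ is odd, then $\eta_0$ is an odd function.*

*(ii) Suppose that $\tilde u(\cdot,t_0)$ also has order $m$ at $x_0$, and that $\tilde u$ is not a multiple of $u$. Then there are $l\ge1$ and a real $\gamma\ne0$ such that, for every root $h$,*

$$\eta_h(v)-\tilde\eta_h(v)=\gamma\,\frac{H_{m+l}(h)}{H_m'(h)}\,v^l+O(v^{l+1}).$$

*(iii) If $\tilde u$ vanishes along a branch with $h\neq0$ for all small $v>0$, then $\tilde u$ is a multiple of $u$.*

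*Proof.* A solution that vanishes identically at time $t_0$ has all its derivatives zero there, and so is zero. All orders are therefore finite. Write $u(x_0+\xi,t_0)=\sum_{n\ge m}c_n\xi^n$. Substituting $\partial_t=\frac12\partial_x^2$ in the Taylor series gives

$$u(x_0+vy,\,t_0-v^2)=\sum_{n\ge m}c_nv^nH_n(y). \tag{3}$$

After division by $v^m$ this is a holomorphic function $U(v,y)$, with $U(0,y)=c_mH_m(y)$. The implicit function theorem gives the $\eta_h$. By Rouché's theorem there are exactly $m$ zeros near $x_0$, so we have found all of them. The symmetry $U(-v,-y)=(-1)^mU(v,y)$ shows that $\eta_0$ is odd.

For (ii), rescale so that $c_m=\tilde c_m=1$. Let $m+l$ be the first index at which $\gamma=\tilde c_{m+l}-c_{m+l}\ne0$. Then

$$\tilde U(v,\eta_h(v))=\gamma v^lH_{m+l}(h)+O(v^{l+1}).$$

The left side also equals $(H_m'(h)+O(v))(\eta_h-\tilde\eta_h)$, which gives the formula.

For (iii), choose $c$ so that the $m$th coefficient of $\tilde u-cu$ vanishes. If this solution is not zero, it has an order $n\ne m$. Apply (3) to it along the branch, divide by $v^n$ and let $v\to0$. We get $H_n(h)=0$, contrary to Schur's theorem. ∎

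We shall use the following consequences without further comment.

- Multiple zeros are isolated.
- Just below each of its scales, an arc follows a single branch, and is analytic there.
- The branch $h=0$ is analytic in $t$ across $t_0$, because $v\eta_0(v)$ is even.
- A bounded continuous curve of zeros has a limit at any finite positive endpoint, because its limit points form an interval of zeros.

**Lemma A.2** *Let $I_n(h)=\int_0^\infty y^ne^{hy-y^2/2}dy$, with $n\ge0$ an integer. Let $h$ range over a finite set of real algebraic numbers, and let the $\alpha_h$ be algebraic. If*

$$\sum_h\alpha_hI_n(h)=\sum_h\alpha_hI_n(-h)=0,$$

*then every $\alpha_h$ is zero.*

*Proof.* Put $D(h)=e^{h^2/2}\int_0^he^{-y^2/2}dy$. Then $D(h)=hK(h^2/2)$, where $K(x)={}_1F_1(1;\frac32;x)$ is one of Siegel's hypergeometric E-functions. It satisfies

$$2xK'=1+(2x-1)K,\qquad K(x)=\tfrac{\sqrt\pi}{2}x^{-1/2}e^x+O(1/x)\quad(x\to+\infty).$$

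Let $\beta$ range over finitely many positive algebraic numbers. The E-functions $1$, $e^{\beta w}$, $K(\beta w)$ solve a linear system whose only pole is $w=0$.

They are linearly independent over $\mathbb C(w)$. Indeed, take a relation with polynomial coefficients, and let $p$ and $q$ multiply $e^{\beta w}$ and $K(\beta w)$ for the largest $\beta$ that occurs. Then $p(w)+\frac{\sqrt\pi}{2}(\beta w)^{-1/2}q(w)$ is exponentially small as $w\to+\infty$. This is impossible for a nonzero Laurent polynomial in $\sqrt w$.

Beukers' theorem at $w=1$ now shows that the numbers

$$1,\qquad e^{h^2/2},\qquad D(h)\qquad(h>0\text{ algebraic}) \tag{4}$$

are linearly independent over $\overline{\mathbb Q}$.

We have $I_0=\sqrt{\pi/2}\,e^{h^2/2}+D$, $I_0'=hI_0+1$ and $I_n=I_0^{(n)}$. Thus $I_n=P_nI_0+Q_n$, where

$$P_0=1,\quad Q_0=0,\qquad P_{n+1}=P_n'+hP_n,\quad Q_{n+1}=Q_n'+P_n.$$

These polynomials have integer coefficients and the parities of $n$ and $n-1$ respectively. Since $P_n$ is monic with nonnegative coefficients, it has no nonzero real root. By parity,

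$$I_n(h)+(-1)^nI_n(-h)=\sqrt{2\pi}\,P_n(h)e^{h^2/2},$$

$$I_n(h)-(-1)^nI_n(-h)=2P_n(h)D(h)+2Q_n(h).$$

Multiply each identity by $\alpha_h$ and sum, taking missing coefficients to be zero. As $D$ is odd, the independence of (4) gives, for each $h>0$,

$$\alpha_h+(-1)^n\alpha_{-h}=0,\qquad \alpha_h-(-1)^n\alpha_{-h}=0.$$

Only $\alpha_0$ remains, and it vanishes because $I_n(0)>0$. ∎

The last lemma is a form of Watson's lemma with an explicit remainder.

**Lemma A.3** *Let $F(y,v)=\sum_kF_k(y)v^k$ be continuous for $y\ge0$, $|v|\le2\rho$, holomorphic in $v$, and bounded by $Be^{Ay}$. Put*

$$J(\lambda)=\int_0^\rho e^{-\lambda^2v^2/2}F(\lambda v,v)\,v\,dv,\qquad d_k=\int_0^\infty F_k(y)\,y^{k+1}e^{-y^2/2}dy.$$

*If $d_k$ is the first nonzero coefficient, then $J(\lambda)\sim d_k\lambda^{-k-2}$ as $\lambda\to+\infty$. If all the $d_k$ vanish, then $J(\lambda)=O(e^{-\rho^2\lambda^2/4})$.*

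*Proof.* Cauchy's inequality gives $|F_k(y)|\le Be^{Ay}(2\rho)^{-k}$. Summing a geometric series separately for $y\le\rho\lambda$ and for $y>\rho\lambda$, we obtain for every $n\ge1$

$$\Big|\mathbf 1_{\{y\le\rho\lambda\}}F(y,y/\lambda)-\sum_{k<n}F_k(y)(y/\lambda)^k\Big|\le2Be^{Ay}\Big(\frac{y}{\rho\lambda}\Big)^n.$$

Integrate against $ye^{-y^2/2}$ and use $y^ne^{-y^2/4}\le(2n/e)^{n/2}$. This gives

$$\Big|\lambda^2J(\lambda)-\sum_{k<n}d_k\lambda^{-k}\Big|\le B'\Big(\frac{2n}{e\rho^2\lambda^2}\Big)^{n/2},$$

with $B'$ independent of $n$ and $\lambda$. A fixed $n$ gives the first assertion, and $n=\lfloor\rho^2\lambda^2/2\rfloor$ gives the second. ∎

### A.2 Proofs and notes

**Proof of Theorem 2.1 (a).**

Suppose that the conclusion fails, and let $\bar s=\sup\{s:\nu_s\ne\tilde\nu_s\}$, so that $0<\bar s<\infty$.

*Step 1: localization at the scale $\bar s$.* Call an arc of either selection active if $a<\bar s\le b$. Let $X$ be the finite set of positions of the active arcs at scale $\bar s$. Choose $\rho\in(0,\bar s/2)$ so small that:

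- no arc has an endpoint in $[\sqrt{\bar s^2-\rho^2},\bar s)$;
- each active arc has the form $z(\sqrt{\bar s^2-v^2})=x+v\eta(v)$ for $0\le v\le\rho$, where $x\in X$ and $\eta$ is a branch from Lemma A.1, holomorphic near $|v|\le2\rho$.

For $x\in X$, let $\mathcal H$ and $\tilde{\mathcal H}$ be the sets of labels $h$ of the active arcs through $x$ in the two selections. No label is repeated within a selection. Define

$$F^x(y,v)=(\bar s^2-v^2)^{-1/2}\Big(\sum_{h\in\mathcal H}e^{y\eta_h(v)}-\sum_{h\in\tilde{\mathcal H}}e^{y\tilde\eta_h(v)}\Big).$$

If every $F^x$ were identically zero, then $\nu_s-\tilde\nu_s$ would have zero Laplace transform for $\sqrt{\bar s^2-\rho^2}\le s\le\bar s$. This contradicts the choice of $\bar s$. Hence some $F^x$ is not identically zero.

By Fubini's theorem, for real $\lambda$,

$$\int e^{\lambda x}(G-\tilde G)(x)\,dx=\int_0^{\bar s}e^{\lambda^2s^2/2}\int e^{\lambda z}(\nu_s-\tilde\nu_s)(dz)\,ds. \tag{5}$$

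By (a), the left side is $O(e^{C|\lambda|})$. Since the arcs are bounded, the scales below $\sqrt{\bar s^2-\rho^2}$ contribute $O(e^{\lambda^2(\bar s^2-\rho^2)/2+C|\lambda|})$ to the right side. On the remaining scales substitute $s=\sqrt{\bar s^2-v^2}$, and divide by $e^{\lambda^2\bar s^2/2}$. We obtain

$$\sum_{x\in X}e^{\lambda x}J_x(\lambda)=O(e^{-\rho^2\lambda^2/4})\qquad(\lambda\to\pm\infty), \tag{6}$$

where $J_x$ is the integral of Lemma A.3 formed with $F^x$.

*Step 2: separation of the points.* Suppose that some $F^x$ has a nonzero coefficient $d_k$. Take the largest such $x$, and its first nonzero $d_k$. By Lemma A.3, the terms of (6) with larger $x$ decay faster than every exponential as $\lambda\to+\infty$. Those with smaller $x$ are exponentially smaller than $e^{\lambda x}$. The sum is therefore equivalent to $d_k\lambda^{-k-2}e^{\lambda x}$, which contradicts (6).

The same argument applies as $\lambda\to-\infty$, with $F^x(-y,v)$ and the smallest such $x$. Consequently

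$$\int_0^\infty F^x_k(\pm y)\,y^{k+1}e^{-y^2/2}dy=0\qquad\text{for all }x\in X,\ k\ge0. \tag{7}$$

*Step 3: the first nonzero term.* Fix $x$ with $F^x\not\equiv0$, and let $k$ be the least index with $F^x_k\not\equiv0$. We claim that

$$F^x_k(y)=\gamma'\,y^j\sum_h\alpha_he^{hy}, \tag{8}$$

where $\gamma'\ne0$, $j\ge0$ is an integer, the $h$ are distinct real algebraic numbers, and the $\alpha_h$ are algebraic and not all zero. There are three cases.

1. If $\mathcal H\ne\tilde{\mathcal H}$, then $k=0$, and (8) holds with $j=0$ and $\alpha_h\in\{0,\pm1\}$.

2. If $\mathcal H=\tilde{\mathcal H}=\{0\}$, then $k$ is the order of $\eta_0-\tilde\eta_0$ at zero, and $F_k^x$ is a nonzero multiple of $y$.

3. Otherwise $\mathcal H=\tilde{\mathcal H}$ contains a nonzero label. By Schur's theorem, $u$ and $\tilde u$ then have the same order $m$ at $(x,\bar s^2)$. They are not proportional, because $F^x\not\equiv0$. Lemma A.1(ii) gives

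$$F^x(y,v)=\frac{\gamma}{\bar s}\,v^l\,y\sum_{h\in\mathcal H}\frac{H_{m+l}(h)}{H_m'(h)}\,e^{hy}+O(v^{l+1}).$$

   The ratios are algebraic, and those with $h\ne0$ are nonzero by Schur's theorem. Thus $k=l$, and (8) holds with $j=1$.

Inserting (8) in (7) gives $\sum_h\alpha_hI_{k+j+1}(\pm h)=0$ for both signs. This contradicts Lemma A.2. ∎

**Proof of Theorem 2.1 (b).**

Both intensities are now entire, so $G=\kappa\tilde G$ on $\mathbb R$. We may assume that the selections are nonempty. By part (a), it suffices to show that $\kappa=1$.

Each arc has a limit at its lower endpoint. Scales just above that endpoint correspond to imaginary $v$ in Lemma A.1, and only the branch $h=0$ can then be real. The arc is therefore analytic at its lower endpoint. Moreover, two arcs of one selection cannot start from the same point of the time-scale plane, since they would coincide on an interval.

Let $a=\min_ia_i$. The substitution $s=a+y/\xi^2$ and dominated convergence give, as $\xi\to\infty$,

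$$a\xi^2e^{a^2\xi^2/2}\int e^{\mathrm i\xi x}G(x)\,dx=\sum_{i:\,a_i=a}e^{\mathrm i\xi z_i(a+)}+o(1).$$

The frequencies on the right are distinct, and a nonzero trigonometric sum does not tend to zero. Comparison with the same formula for $\tilde G$ shows first that $a=\tilde a$. It then shows that one sum is $\kappa$ times the other. All their coefficients equal one, so $\kappa=1$. ∎

**Proof of Proposition 2.1.**

The construction is a parabolic version of partial balayage, a classical source of nonuniqueness in inverse potential theory. We use the standard penalization of the obstacle problem (see [8, Chapter 1]).

Put $\tau=9-s^2\in[0,8]$ and $\omega=1/(2s)\ge1/6$, so that $|ds|=\omega\,d\tau$. Let

$$L=\partial_\tau-\tfrac12\partial_x^2,\qquad \chi=(\mathbf 1_{\{|x|<1\}}+\mathbf 1_{\{|x|<2\}})\mathbf 1_{\{\tau<5\}}.$$

*Construction.* For $\delta>0$, solve

$$L\Phi_\delta=\omega\big(\chi-\min\{(\Phi_\delta)_+/\delta,1\}\big)$$

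on $(-6,6)\times(0,8)$, with zero initial and lateral values. The solution is nonnegative and even. It is nonincreasing in $|x|$, by the maximum principle applied to its $x$-derivative on $x>0$.

The right side is bounded uniformly in $\delta$, so the solutions are bounded in $W^{2,1}_p$ for every finite $p$. A subsequence converges uniformly to a function $\Phi$, with $\Phi$ and $\Phi_x$ continuous. It satisfies $L\Phi=\omega(\chi-n)$, where $0\le n\le1$ and $n=1$ on $\{\Phi>0\}$.

On $(-2,2)\times(0,5)$ we have $L\Phi\ge\omega\mathbf 1_{\{|x|<1\}}$, so $\Phi>0$ on $(-2,2)\times(0,5]$. Since $L\Phi=0$ almost everywhere on $\{\Phi=0\}$, it follows that

$$L\Phi=\omega(\chi-\mathbf 1_{\{\Phi>0\}}). \tag{9}$$

Write $\{x:\Phi(x,\tau)>0\}=(-\zeta(\tau),\zeta(\tau))$. Then $\zeta\ge2$ on $(0,5]$.

*Barriers.* Let $\Psi\ge0$ satisfy $L\Psi\ge\omega(\chi-1)$ on a rectangle, with $\Psi\ge\Phi$ on its parabolic boundary. Then $\Psi\ge\Phi$ throughout, because $L(\Phi-\Psi)\le0$ wherever $\Phi>\Psi$.

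The choice $\Psi=\min(3-s,s-1)$ gives $\Phi\le1$ and $\Phi(\cdot,8)=0$. The choice $\Psi=0$ shows that $\Phi$ stays zero once it has vanished identically after time $5$. Thus $\zeta>0$ exactly on an interval $(0,\tau_*)$, with $5<\tau_*\le8$. The choice $\Psi=\frac16(x_1+\sqrt{6\varepsilon}-x)_+^2$ gives the following statement.

(∗) If $\chi=0$ on $(x_1,6)\times(\tau_1,\tau_2)$, $\Phi(x_1,\tau_1)=0$ with $x_1>0$, and $\Phi(x_1,\cdot)\le\varepsilon$ on $[\tau_1,\tau_2]$, then $\zeta\le x_1+\sqrt{6\varepsilon}$ on $[\tau_1,\tau_2]$.

With $x_1=2$ and $\tau_1=0$, this yields $\zeta\le2+\sqrt6<5$ and $\zeta(0+)=2$. We set $\zeta(0)=2$.

*Continuity.* The function $\zeta$ is lower semicontinuous, since $\Phi$ is continuous. Fix $\tau_0\in(0,\tau_*)$ and $x_1\in(\zeta(\tau_0),6)$. We claim that $\Phi(x_1,\tau_1)=0$ for times $\tau_1<\tau_0$ arbitrarily close to $\tau_0$.

Otherwise $\Phi>0$ on some rectangle $(0,x_1)\times(\tau',\tau_0)$. There $V=-\Phi_x\ge0$ satisfies $LV=-\omega\chi_x\ge0$. At time $\tau_0$ it vanishes on $(\zeta(\tau_0),x_1)$. The strong minimum principle gives $V=0$ on the rectangle. Hence $\Phi(0,\tau_0)=\Phi(x_1,\tau_0)=0$, which contradicts $\tau_0<\tau_*$.

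We may therefore apply (∗) on a neighbourhood of $\tau_0$ with arbitrarily small $\varepsilon$. This proves upper semicontinuity.

*Equality of the intensities.* Multiply (9) by $e^{\lambda x+\lambda^2(9-\tau)/2}$, which is annihilated by the adjoint of $L$, and integrate. All boundary terms vanish. Regarding $\zeta$ as a function of $s$, with $s_*=\sqrt{9-\tau_*}$, we get

$$\int_2^3e^{\lambda^2s^2/2}(\sinh\lambda+\sinh2\lambda)\,ds=\int_{s_*}^3e^{\lambda^2s^2/2}\sinh(\lambda\zeta(s))\,ds.$$

By the computation in (5), this says that the intensity of $z_1,z_2,z_3$ has an even Laplace transform. The intensity is therefore even, and so equals that of the mirror images. ∎

**Proof of Corollary 2.1.**

By Theorem 2.1, $\tilde u$ vanishes on every selected arc of $f$. It suffices to prove $\tilde u=cu$, since letting $t\downarrow0$ then gives $\tilde g=cg$. Take an analytic piece of an arc, regard it as a function $z(t)$, and continue it towards larger $t$ over a maximal interval $(t_1,t^*)$. Both $u$ and $\tilde u$ vanish along the continuation.

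(i) Here $t^*<\infty$ and $z$ has a finite limit, so $z$ follows a branch of Lemma A.1. Its label is not zero, since that branch continues past $t^*$. Lemma A.1(iii) applies.

(ii) The zeros of $u=\partial_x(f*\theta_{\sqrt t})$ lie in the convex hull of the support of $f$, of length $\ell$ say. Also

$$\partial_x^2\log(f*\theta_{\sqrt t})=-\frac1t+\frac{\operatorname{Var}}{t^2},$$

where the variance is that of a probability measure on this hull. For $t>\ell^2/4$ the right side is negative, so there is only one zero.

The two arcs have distinct analytic pieces on a common interval. If both continued to infinity, they would agree for large $t$, and hence everywhere. So one of them has $t^*<\infty$. Being bounded, it lies on an arch, and (i) applies.

(iii) If $t^*<\infty$, the limit points of $z(t)$ modulo one form a connected set of zeros of $u(\cdot,t^*)$. Thus $z$ has a finite limit, and (i) applies.

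Suppose that $t^*=\infty$. Write $u=\sum_{k\ge1}q^{k^2}g_k(x)$, where $q=e^{-2\pi^2t}$ and $g_k$ is the $k$th harmonic of $g$. Along the line, $g_1(z)+q^3g_2(z)=O(q^8)$. Hence $z(t)$ tends to a zero $x_0$ of $g_1$, and

$$z(t)-x_0\sim\beta q^3,\qquad\beta=-g_2(x_0)/g_1'(x_0)\ne0.$$

Let $w=\sum_{k\ge n}q^{k^2}w_k$ be any periodic solution that vanishes along $z$, with $n\ge1$ and $w_n\not\equiv0$. Then $w_n(x_0)=0$, and this zero of a sinusoid is simple. Along $z$, the first term of $w$ is equivalent to $\beta w_n'(x_0)q^{n^2+3}$, and the rest is $O(q^{(n+1)^2})$. Cancellation requires $(n+1)^2\le n^2+3$, that is, $n=1$.

Applied to $\tilde u$, this shows that its first harmonic is $cg_1$ for some $c$. The solution $\tilde u-cu$ vanishes along $z$ and has no first harmonic, so it is zero. ∎

**Proof of Theorem 3.1.**

If all arcs have $a>0$, the sums are entire, so we may assume that they agree outside a bounded interval. Steps 1 and 2 of the proof of Theorem 2.1 apply to the pooled arcs, with $\mathcal H$ and $\tilde{\mathcal H}$ now multisets.

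By general position, the active arcs of one family through a point either belong to a single signal, or are two branches with label zero. In Step 3, case 1 now has integer coefficients, and cases 2 and 3 are unchanged. The only new case is $\mathcal H=\tilde{\mathcal H}=\{0,0\}$. There

$$F^x(y,v)=(\bar s^2-v^2)^{-1/2}\sum_{j\ge1}\frac{y^j}{j!}\,p_j(v),\qquad p_j=\eta_{(1)}^j+\eta_{(2)}^j-\tilde\eta_{(1)}^j-\tilde\eta_{(2)}^j,$$

where the four branches are odd functions of $v$.

For $j\ge3$, the $j$th power sum of two variables is a polynomial in the first two power sums, with no constant or linear terms. Since $F^x\not\equiv0$, the smaller of the orders of $p_1$ and $p_2$ at zero is therefore a finite number $k$. For the same reason, $p_j=O(v^{k+1})$ for $j\ge3$.

As $p_1$ is odd and $p_2$ is even, exactly one of them has order $k$. Thus $F_k^x$ is a nonzero multiple of $y$ or of $y^2$, which contradicts (7). ∎

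**Proof of Theorem 3.2.**

Identify a record with its coefficients in the nonconstant orthonormal trigonometric basis. By the Cameron–Martin theorem, all the laws in (2) are equivalent to the law $\mathbb P_0$ of pure noise. Under $\mathbb P_0$ the following properties hold almost surely.

1. The records are distinct signals, and the mean square of the first $n$ coefficients of each tends to $\epsilon^2$.

2. Each record satisfies the condition on harmonics in Corollary 2.1(iii). Indeed, the second harmonic is independent of the first, and has a nondegenerate normal value at each zero of the first.

3. The records are in general position.

To check the third property, condition on record $k$. The multiple zeros of $u_k$ are countable, and its simple zeros form countably many analytic curves. For $l\ne k$, the value of $u_l$ at a given point is a nondegenerate normal variable. Almost surely, $u_l$ is therefore nonzero at every multiple zero and at a chosen point of each curve. The common zeros of $u_k$ and $u_l$ are then countable. Conditioning on both records shows that no third transform vanishes at any of them.

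Let $\Omega$ be a Borel set of probability one on which these properties hold. Take two samples in $\Omega$ with the same mean intensity on $[0,1]$. By Theorem 3.1, the product $\prod_l\tilde u_l$ vanishes on a selected arc of record $k$. On an analytic piece with simple zeros, this arc coincides with a selected arc of some record $l$ of the second sample.

The proof of Corollary 2.1(iii) uses only this common piece, and gives $\tilde Y_l=cY_k$ for the centred records. Property 1 gives $|c|=1$. The piece is descending for both records, so $c=1$. The $M$ distinct records of the first sample thus all occur in the second, which proves the first assertion.

For sufficiency, shrink $\Omega$ so that the rule returns admissible selections on it. The likelihood ratio of the sample with respect to $\mathbb P_0$ is a symmetric Borel function $R$. By the first assertion, $R$ is constant on the fibres of $\bar G$ in $\Omega$.

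For each rational $c$, the images under $\bar G$ of $\Omega\cap\{R\le c\}$ and $\Omega\cap\{R>c\}$ are disjoint analytic sets. By Lusin's theorem [10, Theorem 14.7], they are separated by a Borel set. Hence $R$ is a Borel function of $\bar G$ on $\Omega$, and the factorization criterion gives sufficiency. ∎

## References

[1] B. Allen and M. Kon. The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542, 2014.

[2] S. B. Angenent and B. Fiedler. The dynamics of rotating waves in scalar reaction diffusion equations. *Transactions of the American Mathematical Society*, 307:545–568, 1988.

[3] A. Antoniadis, J. Bigot, S. Lambert-Lacroix, and F. Letué. Nonparametric pre-processing methods and inference tools for analyzing time-of-flight mass spectrometry data. *Current Analytical Chemistry*, 3(2):127–147, 2007.

[4] F. Beukers. A refined version of the Siegel–Shidlovskii theorem. *Annals of Mathematics*, 163:369–379, 2006.

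[5] J. Bigot. A scale-space approach with wavelets to singularity estimation. *ESAIM: Probability and Statistics*, 9:143–164, 2005.

[6] J. Bigot. Landmark-based registration of curves via the continuous wavelet transform. *Journal of Computational and Graphical Statistics*, 15(3):542–564, 2006.

[7] C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13:1341–1357, 1985.

[8] A. Friedman. *Variational Principles and Free-Boundary Problems*. Wiley, New York, 1982.

[9] T. Gasser and A. Kneip. Searching for structure in curve samples. *Journal of the American Statistical Association*, 90(432):1179–1188, 1995.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[11] P. Poláčik and V. Šverák. Zeros of complex caloric functions and singularities of complex viscous Burgers equation. *Journal für die reine und angewandte Mathematik*, 616:205–217, 2008.

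[12] I. Schur. Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen, II. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, pages 370–391, 1929.

[13] I. Schur. Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. *Journal für die reine und angewandte Mathematik*, 165:52–58, 1931.

[14] H. Teicher. On the mixture of distributions. *Annals of Mathematical Statistics*, 31:55–73, 1960.

[15] A. L. Yuille and T. Poggio. Fingerprints theorems for zero crossings. *Journal of the Optical Society of America A*, 2:683–692, 1985.
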